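# Ramp tests determine reliability under every stress history for nondestructive one-shot devices with generic finite-state damage

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliability prognosis from a progressive stress test usually rests on an assumed lifetime law, life–stress relation and damage accumulation rule. This study replaces all three by one assumption: damage is a hidden Markov chain with a known number $m$ of states, whose rates are arbitrary analytic functions of the stress. It is proved that the survival curves at any $2m^2-3m+2$ ramp rates determine those at all ramp rates. If the model is nondegenerate at the starting stress, the same curves determine reliability under every stress history in the tested range, provided that an explicit polynomial has no root independent of the stress. This condition is generic, and it is also necessary when all rates are positive. For such positive models with $m\ge2$, constant stress tests never suffice, even if every level is tested. When the condition holds and the rates obey a known holomorphic bound, $O(\log N)$ inspections of $N$ units with contamination $\epsilon$ give error $(N^{-1/2}+\epsilon)^{1-\theta}$ for every $\theta\in(0,1)$, simultaneously for all histories of bounded duration. With fewer than $m^2$ ramps, the local minimax error at a nondegenerate positive model strictly inside this class is at least of order $(N^{-1/2}+\epsilon)^{1/2}$.

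**Keywords:** Nondestructive one-shot device; Progressive stress; Hidden damage states; Identifiability; Darboux transformation; Robust estimation.

## 1. Introduction

A nondestructive one-shot device (NOSD) can be inspected repeatedly, but each inspection reveals only whether it still works. Since these products are built to last, their reliability is studied by accelerated life testing [1]. In a progressive stress test, groups of units are subjected to stresses that rise at different rates. The purpose is to predict what will happen in service, where the stress is constant or fluctuating and is almost never a ramp.

The passage from test to service needs a rule for the accumulation of damage. The usual choices are the cumulative exposure model [1] and the tampered failure rate model (TFRM) [2]. Baghel and Mondal [3] analysed NOSD data under progressive stress by combining the TFRM with a log-logistic lifetime and an inverse power law. They protected the fit against outliers through the exponential-polynomial divergence (EPD) of Singh et al. [4]. Lin and Fei [5] dropped the parametric lifetime law but kept the power law and cumulative exposure. Martín [6] recently proposed checks of cumulative exposure from step-stress data. Section 2 shows that the TFRM of [3] cannot be confirmed by ramps at all: another rule reproduces every ramp distribution and gives a substantially different prognosis. This raises the question of when the rule itself can be learned from ramps.

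A natural setting for the question is a Markov chain of unobserved damage states [7, 8]. With one state, a single ramp gives the failure rate at each stress. This is the conversion formula of Dudko et al. [9] in force spectroscopy. With several states and rates that are linear in the stress, the model is a bilinear control system. The closest earlier work is that of Sontag et al. [10]. They proved that a generic bilinear system is identified by pulses of all widths, but neither by all constant inputs nor by one pulse. Sontag gave an example in which a ramp succeeds where steps fail [11], and proved that $2p+1$ generic experiments suffice for an analytic model with $p$ parameters [12]. These results concern finitely many unknown constants. Here there are $m^2$ unknown functions, and only ramps are allowed.

This study gives a criterion for ramps to determine reliability under all stress histories, which is exact for nondegenerate models with positive rates. It shows that order $m^2$ ramps are necessary and sufficient, and that robust estimation is then possible at almost the parametric rate. The main new step is that, in the inverse ramp rate, agreement between two models is a polynomial condition of bounded degree. The borrowed tools are the observability matrix of Silverman and Meadows [13], the Darboux transformation in the form of Sakhnovich [14], and Ore's linear algebra for differential operators [15].

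Section 2 sets up the model and Section 3 treats identification. Section 4 deals with robust estimation and Section 5 with the number of ramps in a test plan. Section 6 concludes. The proofs are collected in the appendices.

## 2. Progressive stress model

Some restriction on the damage mechanism is unavoidable. Under the ramp $s=\nu t$, the model of [3] has survival function
$$
\big[1+(a\nu^bt^{b+1})^\mu\big]^{-1/(b+1)} .
$$
For every $\nu$, the same function arises from the cumulative exposure model with exposure $E=\int_0^t a\,s(u)^b\,du$ and survival function $[1+((b+1)E)^\mu]^{-1/(b+1)}$. At a constant stress $s$, the two models predict
$$
\big[1+(as^bt)^\mu\big]^{-1}\qquad\text{and}\qquad\big[1+((b+1)as^bt)^\mu\big]^{-1/(b+1)} .
$$
As $t\to0$, the ratio of the failure probabilities tends to $(b+1)^{\mu-1}$. This is about $3.5$ for the values $b=1.1$, $\mu=2.7$ used in [3]. The restriction adopted here is that the memory of a unit has finitely many states.

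### 2.1 Assumptions

- The stress is scaled to $[0,1]$, where $0$ is the level at which the ramps start.
- A working unit is in one of $m$ unobserved states. The initial distribution is an unknown row vector $\varphi$.
- At stress $s$, the unit moves from state $l$ to state $l'\ne l$ at rate $Q_{ll'}(s)\ge0$. The failure rates of the states form the column $-Q(s)\mathbf 1\ge0$, where $\mathbf 1$ is the column of ones.
- The unknown matrix $Q$ is continuous on $[0,1]$ and analytic on $(0,1)$.

The pair $M=(\varphi,Q)$ is called an *$m$-state model*. It allows wear, healing, weak subpopulations and effects of the order of loading. Models with fewer states are included by adding unreachable ones.

A *stress history* is a piecewise continuous function $\sigma$ of time with values in $[0,1]$. The reliability under $\sigma$ is
$$
R_M(\sigma,t)=X(t)\mathbf 1,\qquad \frac{dX}{dt}=X\,Q(\sigma(t)),\quad X(0)=\varphi .
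$$
Two models are *equivalent* if their reliabilities agree for all $\sigma$ and $t$. A set of tests *determines* $M$ if every $m$-state model with the same survival curves in those tests is equivalent to $M$.

The ramp of rate $\nu$ is $\sigma(t)=\nu t$ for $0\le t\le1/\nu$. Put $\lambda=1/\nu$, and let a prime denote $\partial/\partial s$. The probability of surviving until the stress reaches $s$ is
$$
y(s,\lambda)=x(s,\lambda)\mathbf 1,\qquad x'=\lambda xQ(s),\quad x(0,\lambda)=\varphi. \tag{1}
$$
These functions are entire in $\lambda$. The experiment uses $k$ distinct rates $\nu_i=1/\lambda_i$.

Two further conditions will be used where stated.

- $M$ is *regular* if $\varphi e^{tQ(0)}\mathbf 1$ is a combination of $m$ distinct, possibly complex, exponentials with nonzero coefficients. This holds for almost all $(\varphi,Q(0))$.
- $M$ is *positive* if all its transition and failure rates are positive on $[0,1]$.

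## 3. Identification from ramp tests

The first result needs neither of these conditions.

**Result 1.** *If two $m$-state models have the same survival curves at*
$$
k_m=2m^2-3m+2
$$
*distinct ramp rates, then they have the same survival curve at every ramp rate.*

*Proof.* See Appendix B.1. ∎

Thus $k_1=1$, $k_2=4$ and $k_3=11$, and any distinct rates may be used. To pass from ramps to other histories, define the columns
$$
g_0=\mathbf 1,\qquad g_1=Q\mathbf 1,\qquad g_{j+1}=g_j'+\lambda Qg_j\quad(j\ge1), \tag{2}
$$
and put
$$
\Delta(s,\lambda)=\det(g_0,\dots,g_{m-1}).
$$
This is a polynomial in $\lambda$ of degree at most $(m-1)(m-2)/2$. A number $\lambda_0\in\mathbb C$ is a *fixed root* of $M$ if $\Delta(s,\lambda_0)=0$ for all $s\in(0,1)$. The main theorem is the following.

**Result 2.** *Let $M$ be regular and let $k\ge k_m$.*

*(a) If $M$ has no fixed root, then the $k$ ramps determine $M$, and hence its reliability under every stress history.*

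*(b) If $M$ is positive and has a fixed root, then even the ramps of all rates together do not determine $M$.*

*(c) In all cases, every $m$-state model that agrees with $M$ on the $k$ ramps has the same characteristic polynomial of $Q(s)$, for every $s$.*

*Proof.* See Appendix B.2. ∎

### 3.1 Scope of the criterion

**Result 3.** *Let $M$ be regular.*

*(a) If $m\le2$, there is no fixed root. If $m\ge3$, add $\sum_{j=1}^{2m-2}u_{lj}s^j$ to the failure rate of each state $l$, where $u_{lj}\ge0$. The new model is regular. It has no fixed root unless $(u_{lj})$ lies in the zero set of a certain nonzero polynomial.*

*(b) If $M$ is positive and $m\ge2$, then constant stress tests at all levels and of unlimited duration do not determine $M$.*

*(c) If $m\ge3$ and $Q(s)=h(s)Q(0)$ for a scalar function $h$, then $0$ is a fixed root.*

*Proof.* See Appendix B.3. ∎

Parts (a) and (b) give a precise sense in which progressive stress is more informative than constant stress. Part (c) concerns the cumulative exposure models in the class. A cumulative exposure model is fixed by its law at stress $0$ and one ramp, and the construction for Result 2(b) preserves both. So every regular positive model of this form with $m\ge3$ shares all its ramp curves with an $m$-state model that violates cumulative exposure.

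For a regular model with $m=3$, there is a fixed root exactly when
$$
\det(\mathbf 1,Q\mathbf 1,Q'\mathbf 1)\big/\det(\mathbf 1,Q\mathbf 1,Q^2\mathbf 1)
$$
is constant in $s$. For example, take the chain $1\to2\to3$ with unit transition rates and failure rates $1$, $2+s$, $4+s^2$, started in state $1$. It is regular, the numerator is $s^2+2s-3$, and the denominator has degree five. Any eleven ramps therefore determine it among all three-state models.

Result 2(c) is useful for chains that start in state $1$, move up by at most one state at a time, and fail only from state $m$. Their lifetime at constant stress has Laplace transform $\det(-Q(s))/\det(zI-Q(s))$; see [16]. Within this class, $k_m$ ramps determine all constant stress lifetime laws of a regular model, even if it has a fixed root.

### 3.2 Polynomial life–stress relations

If the rates are known to be polynomials of bounded degree, one ramp is enough.

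**Result 4.** *Fix $d\ge1$ and a ramp rate. For Lebesgue almost every $m$-state model with $Q(s)=Q_0+sQ_1+\dots+s^dQ_d$, every $m$-state model of this form with the same survival curve under that ramp is equivalent to it.*

*Proof.* See Appendix B.4. ∎

The case $d=1$ is the bilinear setting of [10], in which a single pulse does not suffice.

## 4. Robust estimation

For $\rho>1$, let $\mathcal E_\rho$ be the open elliptic region with foci $0$ and $1$ whose semi-axes sum to $\rho/2$. Write $\|\cdot\|_\rho$ for the supremum norm on $\mathcal E_\rho$ and $\|\cdot\|$ for that on $[0,1]$. Fix $\rho$ and $L$. Let $\mathcal M$ be the class of $m$-state models for which $Q$ is holomorphic on $\mathcal E_\rho$ and $\|Q\|_\rho\le L$. This class is infinite-dimensional, and it is compact under locally uniform convergence.

Divide $N\ge3$ independent units into $k$ groups of sizes $N_i\ge c_0N$, with $c_0>0$ fixed. Group $i$ undergoes the ramp of rate $\nu_i$ and is inspected at the times
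$$
\tau_{ij}=\frac{s_j}{\nu_i},\qquad s_j=\sin^2\frac{j\pi}{2J},\qquad j=0,\dots,J,\qquad J=\Big\lceil\frac{\log N}{\log\rho}\Big\rceil .
$$
Lifetimes in group $i$ have distribution $(1-\epsilon)F_i+\epsilon F_i^*$, where $F_i$ is given by the true model and $F_i^*$ is arbitrary. For $j=1,\dots,J$, let $q_{ij}$ be the observed proportion failing in $(\tau_{i(j-1)},\tau_{ij}]$, and let $q_{i(J+1)}$ be the proportion surviving. The corresponding model probabilities are $p_{ij}$.

Two estimators are considered, both obtained by minimizing over $\mathcal M$. The minimum distance estimator $\hat M$ minimizes
$$
\max_{i,j}\Big|\sum_{l\le j}(q_{il}-p_{il})\Big| .
$$
The minimum EPD estimator $\hat M_{EP}$ minimizes
$$
\sum_{i,j}\big\{B(q_{ij})-B(p_{ij})-(q_{ij}-p_{ij})\dot B(p_{ij})\big\},\qquad
\ddot B(p)=\beta e^{\alpha p}+(1-\beta)(\gamma+1)p^{\gamma-1}.
$$
Here dots denote derivatives, and the tuning parameters $\alpha\in\mathbb R$ and $\beta,\gamma\in[0,1]$ are fixed. Neither estimator uses $\epsilon$.

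Given a horizon $T>0$, the loss is the largest error of prognosis over all histories,
$$
d_T(M_1,M_2)=\sup_\sigma\sup_{t\le T}\big|R_{M_1}(\sigma,t)-R_{M_2}(\sigma,t)\big| .
$$
Put $r=N^{-1/2}+\epsilon$. The *local risk* of an estimator at $M$ is the supremum of its expected loss over all $F_i^*$ and all true models $(\varphi_1,Q_1)\in\mathcal M$ with $|\varphi_1-\varphi|+\|Q_1-Q\|\le r^{1/2}$.

**Result 5.** *Let $M\in\mathcal M$ be regular with no fixed root, let $k\ge k_m$, and let $\theta\in(0,1)$. The local risk of $\hat M$ at $M$ is at most*
$$
C\,(N^{-1/2}+\epsilon)^{1-\theta}.
$$
*If the failure rates of $M$ are positive on $[0,1]$, the local risk of $\hat M_{EP}$ is at most $C\{(\log N)^{3/2}(N^{-1/2}+\epsilon)\}^{1-\theta}$. The constant $C$ may depend on $M$, $T$, $\theta$ and the other fixed quantities, but not on $N$ or $\epsilon$.*

*Proof.* See Appendix B.5. ∎

## 5. Design of the test

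Each ramp requires a separate run, so it matters whether $k_m$ can be reduced substantially. Say that $M$ is *strictly inside* $\mathcal M$ if $Q$ is holomorphic near the closure of $\mathcal E_\rho$ and $\|Q\|_\rho<L$.

**Result 6.** *Let $M$ be regular, positive and strictly inside $\mathcal M$, and fix any $k$ ramp rates. There is $c>0$, independent of $N$ and $\epsilon$, for which the following hold even if failure times during the ramps are observed exactly.*

*(a) Every estimator has local risk at least $c\,(N^{-1/2}+\epsilon)$.*

*(b) If $k<m^2$, every estimator has local risk at least $c\,(N^{-1/2}+\epsilon)^{1/2}$.*

*Moreover, for any $k<\lfloor m^2/4\rfloor$ rates, there are two $m$-state models that agree on these ramps and differ on another ramp.*

*Proof.* See Appendix B.6. ∎

The exponent in Result 5 is therefore arbitrarily close to the best possible. At models satisfying the hypotheses of both results, the number of ramps needed for this accuracy lies between $m^2$ and $2m^2-3m+2$. For two states it is exactly four.

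## 6. Conclusion

For generic finite-state damage with analytic rates, the accumulation rule can be learned from order $m^2$ ramps. Over a bounded holomorphic class, reliability under all histories of bounded duration can then be estimated from contaminated inspection counts at almost the parametric rate. Among regular positive models, the exceptions are exactly those with a fixed root. They include the cumulative exposure models of Result 3(c).

The number of states must be known, and no claim is made about stresses outside the tested range. The constants are not explicit and may be very large, particularly for fast ramps or near an exceptional model. Phase-type fits are known to be poorly conditioned even without varying stress [17]. The computation of the estimators, and the exact number of ramps needed for $m\ge3$, remain open.

## Appendix A. Auxiliary lemmas

Call a matrix function *admissible* if it is continuous on $[0,1]$ and analytic on $(0,1)$. Let $A$ be admissible of size $n\times n$, and let $\mathbf b\in\mathbb C^n$ be a column. Let $Z_A(s,\lambda)$ solve $Z_A'=\lambda Z_AA$ with $Z_A(0,\lambda)=I$. Define $g_j^A$ by (2) with $(A,\mathbf b)$ in place of $(Q,\mathbf 1)$. By induction,
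$$
\partial_s^j(Z_A\mathbf b)=\lambda Z_A\,g_j^A,\qquad g_j^A=\lambda^{j-1}A^j\mathbf b+\text{lower powers of }\lambda\qquad(j\ge1). \tag{3}
$$
Put
$$
G_A=(g_0^A,\dots,g_{m-1}^A),\qquad O_A=(\mathbf b,A\mathbf b,\dots,A^{m-1}\mathbf b).
$$
For $(Q,\mathbf 1)$ write simply $Z$, $G$ and $O$, so that $\Delta=\det G$. Dividing the columns of index $j\ge1$ by $\lambda^{j-1}$ shows that, wherever $O(s)$ is invertible,
$$
G_AG^{-1}\text{ is analytic in }(s,1/\lambda)\text{ at }\lambda=\infty,\text{ with value }O_A(s)O(s)^{-1}. \tag{4}
$$

If $M$ is regular, $Q(0)$ has distinct eigenvalues $\mu_l$. Its right and left eigenvectors $e_l$ and $e_l^*$, normalized by $e_l^*e_l=1$, satisfy $\varphi e_l\ne0$ and $e_l^*\mathbf 1\ne0$. Hence $O(s)$ is invertible near $s=0$. Also, as $t$ ranges over any interval, the rows $\varphi e^{tQ(0)}$ span $\mathbb C^m$, and so do the columns $e^{tQ(0)}\mathbf 1$. For every model, rescaling (1) gives
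$$
x(s,t/s)\longrightarrow\varphi e^{tQ(0)}\qquad(s\downarrow0). \tag{5}
$$
Finally, recall that analytic functions on an interval are linearly dependent exactly when their Wronskian vanishes identically.

**Lemma 1.** *Let $\mathbf a$ be a row vector. If $\mathbf aZ_A(\cdot,\lambda)\mathbf b\equiv0$ for more than $(n-1)(n-2)/2$ nonzero values of $\lambda$, then this holds for all $\lambda$.*

*Proof.* Assume $\mathbf b\neq0$. Let $\mathcal Y(\lambda)\subset\mathbb C^n$ be the span of $Z_A(s,\lambda)\mathbf b$ over $s\in(0,1)$. Let $p$ be the largest integer for which
$$
\omega(s,\lambda)=g_0^A\wedge\dots\wedge g_{p-1}^A
$$
is not identically zero. By (3), its degree in $\lambda$ is at most $(p-1)(p-2)/2\le(n-1)(n-2)/2$.

Fix $\lambda\ne0$. By (3) and the maximality of $p$, any $p+1$ components of $Z_A\mathbf b$ have zero Wronskian. Thus $\dim\mathcal Y(\lambda)\le p$. Also $Z_Ag_j^A\in\mathcal Y(\lambda)$ for every $j$, so $(\wedge^pZ_A)\,\omega\in\wedge^p\mathcal Y(\lambda)$.

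By analyticity there is a sequence $s\downarrow0$ along which the polynomial $\omega(s,\cdot)$ is nonzero. Divide it by the norm of its coefficients and pass to a subsequence. The limit is a nonzero polynomial $\omega_0(\lambda)$ with the same degree bound. Since $Z_A(s,\lambda)\to I$,
$$
\omega_0(\lambda)\in\wedge^p\mathcal Y(\lambda)\qquad\text{for every }\lambda\ne0 .
$$

At each of the given values of $\lambda$, the row $\mathbf a$ annihilates $\mathcal Y(\lambda)$, so the contraction of $\omega_0(\lambda)$ with $\mathbf a$ vanishes. This contraction is a polynomial with more zeros than its degree, and so it vanishes identically.

For all but finitely many $\lambda$ we have $\omega_0(\lambda)\ne0$. Then $\omega_0(\lambda)$ is the wedge product of a basis of $\mathcal Y(\lambda)$, and its vanishing contraction means that $\mathbf a$ annihilates $\mathcal Y(\lambda)$. Continuity covers the remaining $\lambda$. ∎

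**Lemma 2.** *Let $M$ be regular. Let $v(s,\lambda)$ be a column that is polynomial in $\lambda$, with coefficients analytic on $(0,1)$. If $xv\equiv0$, then $v\equiv0$.*

*Proof.* Otherwise, along some sequence $s\downarrow0$, the polynomials $t\mapsto v(s,t/s)$ are nonzero and, after normalization, converge to a nonzero polynomial $v_0(t)$. By (5),
$$
0=\varphi e^{tQ(0)}v_0(t)=\sum_le^{\mu_lt}(\varphi e_l)\,e_l^*v_0(t).
$$
Distinct exponentials are independent over the polynomials. Hence every $e_l^*v_0$ vanishes, which is a contradiction. ∎

After clearing denominators, Lemma 2 also applies when $v$ is rational in $\lambda$.

**Lemma 3.** *Let $M$ be regular with no fixed root. Suppose that $S=G_AG^{-1}$ satisfies*
$$
S'=\lambda(SQ-AS). \tag{6}
$$
*Then $S$ is the constant matrix $O_A(0)O(0)^{-1}$, and $SQ=AS$.*

*Proof.* As there is no fixed root, $Z_ASZ^{-1}$ is a well-defined meromorphic function of $s\in(0,1)$ for each $\lambda\in\mathbb C$. Its derivative vanishes by (6), so it equals a matrix $K(\lambda)$.

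Given $\lambda_0$, evaluate at a point $s$ with $\Delta(s,\lambda_0)\ne0$. This shows that $K$ is holomorphic near $\lambda_0$. Hence $S=Z_A^{-1}KZ$ is entire in $\lambda$ and analytic in $s$.

For small $s>0$, (4) and Liouville's theorem give $S=O_A(s)O(s)^{-1}$, which does not depend on $\lambda$. Both sides of (6) must then vanish for small $s$. Continuity at $0$ identifies the constant, and analyticity extends the conclusion to all $s$. ∎

**Lemma 4.** *Let $M$ be regular, and let $H\not\equiv0$ be admissible with $H(0)=0$. Then $M_\zeta=(\varphi,Q+\zeta H)$ is not equivalent to $M$ for any $\zeta\ne0$. Moreover, there is $c>0$ with $d_T(M_\zeta,M)\ge c|\zeta|$ for small $\zeta$.*

*Proof.* By regularity there are $s$ and $t_1,t_2\in(0,T/3)$ with
$$
w=\varphi e^{t_1Q(0)}H(s)e^{t_2Q(0)}\mathbf 1\ne0 .
$$
Apply the stresses $0$, $s$, $0$ for the durations $t_1$, $u$, $t_2$. The difference between the two reliabilities is $\zeta u\,(w+O(u))$, uniformly for bounded $\zeta$. Take $u>0$ small. ∎

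The derivative of $y(\cdot,\lambda_i)$ in the direction $(\mathbf a,H)$ of $(\varphi,Q)$ is $\eta_i=\xi_i\mathbf 1$, where
$$
\xi_i'=\lambda_i\big(\xi_iQ+x(\cdot,\lambda_i)H\big),\qquad \xi_i(0)=\mathbf a. \tag{7}
$$
A constant change of basis of the states does not affect reliability. That freedom is removed by the normalization
$$
H(0)\,Q(0)^j\mathbf 1=0\qquad(0\le j\le m-2). \tag{8}
$$

**Lemma 5.** *Let $M$ be regular with no fixed root, and let $k\ge k_m$. If $H$ is admissible and satisfies (8), and $\eta_1=\dots=\eta_k=0$, then $\mathbf a=0$ and $H=0$.*

*Proof.* Take
$$
A=\begin{pmatrix}Q&H\\0&Q\end{pmatrix},\qquad \mathbf b=\begin{pmatrix}0\\ \mathbf 1\end{pmatrix},\qquad (x,\xi)=(\varphi,\mathbf a)Z_A .
$$
Lemma 1 with $n=2m$ gives $\xi\mathbf 1\equiv0$ for all $\lambda$. By (3), $(x,\xi)G_A=0$.

The lower block of $G_A$ is $G$, so $G_AG^{-1}=\binom{F}{I}$ for some $F$, and $\xi=-xF$. Differentiating this identity and applying Lemma 2 gives $F'=\lambda(FQ-QF-H)$. This is (6) for $G_AG^{-1}$.

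By (8) the upper block of $O_A(0)$ is zero, so Lemma 3 gives $F=0$. Therefore $H=0$ and $\xi=0$, and hence $\mathbf a=0$. ∎

In the next lemma, an *operator* is a linear ordinary differential operator whose coefficients are holomorphic on a given $\mathcal E_\rho$ and real on the real axis.

**Lemma 6.** *For a matrix $P$ of operators, at least one of the following holds.*

*(i) The equation $Pu=0$ has a holomorphic solution $u\not\equiv0$, real on the real axis, with $u(0)=0$.*

*(ii) There are a matrix $P^\sharp$ of operators and a nonzero scalar operator $P_0$ with $P^\sharp P=P_0I$.*

*If $P$ has more columns than rows, then (i) holds.*

*Proof.* Differential operators over a differential field form a domain with a skew field of fractions, in which any finitely many elements have common left and common right denominators [15]. Apply this to the field of quotients of the allowed coefficients. Over the skew field, $P$ has either a left inverse or a nonzero right null vector, and it has the latter if there are more columns than rows.

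Clearing denominators on the left of a left inverse gives (ii).

Clearing denominators on the right of a null vector gives a nonzero column $V$ of differential operators with meromorphic coefficients and $PV=0$. Compose $V$ on the right with multiplication by a high power of a common denominator of these coefficients. This makes them holomorphic. A nonzero operator has a finite-dimensional kernel, so $u=V(s^n)$ satisfies (i) for some large $n$. ∎

Lemma 6 will be applied to $u=(H,\xi_1,\dots,\xi_k)$ and
$$
Pu=\Big(\xi_i'-\lambda_i\xi_iQ-\lambda_ix(\cdot,\lambda_i)H,\ \ \xi_i\mathbf 1\Big)_{i\le k}. \tag{9}
$$
This $P$ has $m^2+km$ columns and $km+k$ rows. For two models, put
$$
\delta(M_1,M_2)=\max_{i\le k}\|y_{M_1}(\cdot,\lambda_i)-y_{M_2}(\cdot,\lambda_i)\| .
$$

## Appendix B. Proof of Results

### B.1 Proof of Result 1

Apply Lemma 1 with $n=2m$, $A=\operatorname{diag}(Q,\tilde Q)$, $\mathbf a=(\varphi,-\tilde\varphi)$ and $\mathbf b=\mathbf 1$. Here $(n-1)(n-2)/2=k_m-1$. ∎

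### B.2 Proof of Result 2

**Parts (a) and (c).** Let $\tilde M$ agree with $M$ on the $k$ ramps. By Appendix B.1, $y=\tilde y$ for all $\lambda$. By (5) the two models have the same law at stress $0$, so $\tilde M$ is also regular.

By (3), $xG=\tilde x\tilde G$. Thus $x=\tilde xS$ with $S=\tilde GG^{-1}$. Differentiating and applying Lemma 2 to $\tilde M$ gives
$$
S'=\lambda(SQ-\tilde QS).
$$
Divide by $\lambda$ and let $\lambda\to\infty$. By (4), for small $s>0$ the invertible matrix $\tilde O(s)O(s)^{-1}$ conjugates $Q(s)$ to $\tilde Q(s)$. The characteristic polynomials therefore agree for small $s$, and by analyticity for all $s$. This proves (c).

If there is no fixed root, Lemma 3 shows that $S$ is constant, with
$$
S=\tilde O(0)O(0)^{-1},\qquad \varphi=\tilde\varphi S,\qquad Q=S^{-1}\tilde QS,\qquad S\mathbf 1=\mathbf 1. \tag{10}
$$
Under any history it follows that $X(t)=\tilde X(t)S$, so the reliabilities agree. This proves (a).

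**Part (b).** Let $\lambda_0$ be a fixed root. For $m\le2$ we have $\Delta=\det O\not\equiv0$, so necessarily $m\ge3$.

*Step 1: a solution that produces no signal.* There is a nonzero complex row $w$ with
$$
wZ(s,\lambda_0)\mathbf 1=wZ(s,\lambda_0)Q(s)\mathbf 1=0\qquad\text{for all }s .
$$
If $\lambda_0\ne0$, the Wronskian of the components of $Z\mathbf 1$ is $\lambda_0^{m-1}\Delta\det Z=0$. This gives the first identity, and differentiation gives the second. If $\lambda_0=0$, then $Z=I$ and $\Delta$ is the Wronskian of the functions $(Q\mathbf 1)_l-(Q\mathbf 1)_1$, $l\ge2$. A linear relation among them gives $w$.

If $\lambda_0$ is real, take $w$ real and put $p=1$, $\Lambda=\lambda_0$ and $W=wZ(\cdot,\lambda_0)$. Otherwise put $p=2$, let the rows of $W$ be the real and imaginary parts of $wZ(\cdot,\lambda_0)$, and let $\Lambda$ be the real $2\times2$ matrix of multiplication by $\lambda_0$. In both cases
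$$
W'=\Lambda WQ,\qquad W\mathbf 1=WQ\mathbf 1=0,\qquad W(0)\ne0 .
$$

*Step 2: the Darboux transformation.* The range of $\Gamma\mapsto\Gamma\Lambda-\Lambda\Gamma$ has codimension $p$ among real $p\times p$ matrices. The requirements
$$
\varphi V_0=0,\qquad W(0)V_0=\Gamma_0\Lambda-\Lambda\Gamma_0\ \text{ for some }\Gamma_0
$$
therefore impose at most $2p<mp$ linear conditions on a real $m\times p$ matrix $V_0$. Choose a solution $V_0\ne0$. For large $\kappa$, define
$$
V'=-QV\Lambda,\quad V(0)=V_0,\qquad \Gamma=\kappa I+\Gamma_0-\int_0^sWQV,
$$
$$
U=\Gamma^{-1}W,\qquad \Omega=QVU-VUQ,\qquad \Theta=I+V(\lambda I-\Lambda)^{-1}U .
$$
The identity $WV=\Gamma\Lambda-\Lambda\Gamma$ holds at $s=0$, and its two sides have the same derivative. Hence $\Gamma^{-1}\Lambda\Gamma=\Lambda-UV$, and
$$
U'=UQVU+\Gamma^{-1}\Lambda\Gamma\,UQ=\Lambda UQ+U\Omega .
$$
Using $\lambda(\lambda I-\Lambda)^{-1}=I+\Lambda(\lambda I-\Lambda)^{-1}$, we obtain
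$$
\Theta'+\lambda Q\Theta=\lambda Q+QVU+V(\lambda I-\Lambda)^{-1}(\Lambda UQ+U\Omega)=\Theta(\lambda Q+\Omega).
$$

Let $\Psi'=-\Omega\Psi$ with $\Psi(0)=I$, and put $\tilde Q=\Psi^{-1}Q\Psi$. Then $\tilde x=x\Theta\Psi$ satisfies $\tilde x'=\lambda\tilde x\tilde Q$. Also $\tilde x(0)=\varphi$, because $\varphi V_0=0$.

Since $U\mathbf 1=UQ\mathbf 1=0$, we have $\Theta\mathbf 1=\mathbf 1$ and $\Omega\mathbf 1=0$, and hence $\Psi\mathbf 1=\mathbf 1$. Thus $\tilde y=y$ whenever $\lambda$ is not an eigenvalue of $\Lambda$, and by continuity for all $\lambda$.

As $\kappa\to\infty$, $\tilde Q\to Q$ uniformly on $[0,1]$. Since $M$ is positive, $\tilde M=(\varphi,\tilde Q)$ is an $m$-state model for large $\kappa$.

*Step 3: the models are not equivalent.* We have $\tilde Q(0)=Q(0)$, so by Lemma 4 it suffices to show that $\tilde Q\not\equiv Q$.

Suppose otherwise. Then $x=x\Theta\Psi$, and Lemma 2 gives $\Theta\Psi=I$. Expanding at $\lambda=\infty$ yields $\Psi=I$ and $V\Lambda^jU=0$ for all $j\ge0$. Now $U(0)\neq0$, and $\Lambda$ has no nonzero proper invariant subspace in $\mathbb R^p$. Hence $V_0=0$, which is a contradiction. ∎

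### B.3 Proof of Result 3

(a) The case $m\le2$ was noted above, so let $m\ge3$. The perturbation leaves $Q(0)$ unchanged, so regularity is preserved.

Let $\operatorname{Res}(Q)$ be the resultant of $\Delta(1/3,\cdot)$ and $\Delta(2/3,\cdot)$, regarded as polynomials of degree $(m-1)(m-2)/2$. It vanishes if there is a fixed root. It is a polynomial in the derivatives of $Q$ of orders $0,\dots,m-2$ at the two points, and hence a polynomial in $(u_{lj})$. It remains to show that this polynomial is not zero.

Replacing $Q$ by $\kappa Q$ replaces $\Delta(s,\lambda)$ by $\kappa^{m-1}\Delta(s,\kappa\lambda)$, so $\operatorname{Res}$ is homogeneous. By scaling $(u_{lj})$ to infinity, it suffices to find real coefficients for which the diagonal perturbation alone has nonzero resultant. By Hermite interpolation, the derivatives of orders $0,\dots,m-2$ of its diagonal $f$ can be prescribed freely at both points.

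For this diagonal matrix, the top coefficient of $\Delta$ is the Vandermonde determinant of $f$, and the constant coefficient is $\det(\mathbf 1,f,f',\dots,f^{(m-2)})$. Choose the data at $1/3$ so that both are nonzero. At $2/3$, use the same data multiplied by $\kappa$. The roots at $2/3$ are then the nonzero roots at $1/3$ divided by $\kappa$. The two sets are disjoint for large $\kappa$, so the resultant is nonzero.

(b) Put $E=I-\mathbf 1\varphi$, which is nonzero for $m\ge2$. Let $\Psi(s)=I+\zeta sE$ and $\tilde Q=\Psi^{-1}Q\Psi$. For small $\zeta\ne0$, $(\varphi,\tilde Q)$ is a model. Since $\varphi\Psi=\varphi$ and $\Psi\mathbf 1=\mathbf 1$, it has the same constant stress laws as $M$.

If it were equivalent to $M$, Lemma 4 would give $\tilde Q=Q$. Then $E$ would commute with $Q(s)$ for $s>0$, and hence with $Q(0)$. Together with $E\mathbf 1=0$ this gives $EO(0)=0$, which is impossible.

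(c) At $\lambda=0$, the columns $g_1$ and $g_2$ are both multiples of $Q(0)\mathbf 1$. ∎

### B.4 Proof of Result 4

Fix $\lambda>0$. Almost every parameter has the following two properties.

1. The matrix $(\mathbf 1,Q_d\mathbf 1,\dots,Q_d^{m-1}\mathbf 1)$ is invertible.
2. The entries $x_l$ of $x(\cdot,\lambda)$ are linearly independent over $\mathbb C(s)$.

The first is the nonvanishing of a nonzero polynomial. For the second, fix $n$ and consider the Gram determinant on $[0,1]$ of the functions $s^jx_l$ with $j\le n$. It is analytic in the parameters. It is nonzero when $\varphi$ has positive entries and $Q$ is constant and diagonal with distinct entries. Its zero set is therefore null, and so is the union of these sets over $n$.

For $j\ge1$, $g_j=\lambda^{j-1}s^{jd}Q_d^j\mathbf 1$ plus lower powers of $s$. By property 1, $G$ is invertible over $\mathbb C(s)$. For a competitor of degree at most $d$, the matrix $S=\tilde GG^{-1}$ is rational in $s$ and bounded at infinity.

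If the two ramp curves agree, then $x=\tilde xS$. By property 2, the entries of $\tilde x$ must also be independent over $\mathbb C(s)$. Differentiation therefore gives $S'=\lambda(SQ-\tilde QS)$. Hence $\tilde ZSZ^{-1}$ is constant, so $S$ is entire in $s$. By Liouville's theorem $S$ is constant. Then $SQ=\tilde QS$, $\varphi=\tilde\varphi S$ and $S\mathbf 1=\mathbf 1$, which gives equivalence. ∎

### B.5 Proof of Result 5

It suffices to take $\theta\le1/4$. The main task is to prove that, for all $M_1,M_2\in\mathcal M$,
$$
d_T(M_1,M_2)\le C\big\{\delta(M_1,M_2)^{1-\theta}+\delta(M,M_1)^2\big\}. \tag{11}
$$
Put $\rho_2=\rho^\theta$. Hadamard's three-circle theorem, after the Joukowski map, gives
$$
\|f\|_{\rho_2}\le\|f\|^{1-\theta}\|f\|_\rho^\theta \tag{12}
$$
for bounded holomorphic $f$ on $\mathcal E_\rho$.

*Step 1: the linear estimate.* For $H$ holomorphic on $\mathcal E_\rho$ and satisfying (8), we claim that
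$$
|\mathbf a|+\|H\|\le C\max_i\|\eta_i\|_{\rho_2}. \tag{13}
$$
Lemma 5 excludes case (i) of Lemma 6 for the operator (9). So $P^\sharp P=P_0I$. Composing with $d/ds$ if necessary, assume that $P_0$ has order $n\ge1$. Choose $\rho_1\in(1,\rho_2)$ so that its leading coefficient has no zero on the boundary of $\mathcal E_{\rho_1}$.

For $u=(H,\xi_1,\dots,\xi_k)$ satisfying (7), put $[u]=\sum_{j<n}\|u^{(j)}\|_{\rho_1}$. The only nonzero components of $Pu$ are the $\eta_i$, so Cauchy's estimates give $\|P_0u\|_{\rho_1}\le C\max_i\|\eta_i\|_{\rho_2}$. Solving for $u^{(n)}$ on the boundary and using the maximum principle,
$$
\|u^{(n)}\|_{\rho_1}\le C\big([u]+\max_i\|\eta_i\|_{\rho_2}\big).
$$

If (13) failed, there would be a sequence with $[u]=1$ and $\max_i\|\eta_i\|_{\rho_2}\to0$. By the last display and the Arzelà–Ascoli theorem, a subsequence converges in the norm $[\cdot]$. The limit is nonzero, satisfies (7) and (8), and has every $\eta_i=0$. This contradicts Lemma 5.

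*Step 2: normalization.* For $M_1=(\varphi_1,Q_1)\in\mathcal M$, put $S_1=O_{Q_1}(0)O(0)^{-1}$. When $S_1$ is invertible, define
$$
(\varphi+\mathbf a_1,\ Q+H_1)=(\varphi_1S_1,\ S_1^{-1}Q_1S_1),\qquad D_1=|\mathbf a_1|+\|H_1\| .
$$
Since $S_1\mathbf 1=\mathbf 1$, this pair gives the same reliabilities as $M_1$. Also $(Q+H_1)(0)^j\mathbf 1=Q(0)^j\mathbf 1$ for $j<m$, so $H_1$ satisfies (8).

If $\delta(M,M_1)\to0$, every limit point of $M_1$ in the compact class $\mathcal M$ satisfies (10). It follows that $S_1$ is eventually invertible with bounded inverse, that $\|H_1\|_\rho$ stays bounded, and that $D_1\to0$.

*Step 3: the nonlinear estimate.* As $d_T\le1$, it suffices to prove (11) when $\delta(M,M_1)$ and $\delta(M_1,M_2)$ are small. Normalize both models, and put $D=|\mathbf a_1-\mathbf a_2|+\|H_1-H_2\|$.

Gronwall's inequality along segments from $0$ shows that the map $(\mathbf a,H)\mapsto y(\cdot,\lambda_i)$ has bounded second derivative on bounded sets, in the norm $\|\cdot\|_{\rho_2}$. Apply (13) to the difference of the two normalized models, and use (12). This gives
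$$
D\le C\delta(M_1,M_2)^{1-\theta}+C(D_1+D_2)^{1-\theta}D^{1-\theta}.
$$
One of the two terms on the right is at least $D/2$, and $(1-\theta)/\theta\ge3$. Hence
$$
D\le C\delta(M_1,M_2)^{1-\theta}+C(D_1+D_2)^3. \tag{14}
$$

Taking $M_2=M$ and absorbing the cubic term gives $D_1\le C\delta(M,M_1)^{1-\theta}$. The same bound holds with index $2$. Substitute both into (14), and use $3(1-\theta)>2$ and the triangle inequality for $\delta$. Finally, $d_T(M_1,M_2)\le CD$ by Gronwall's inequality. This proves (11).

*Step 4: inspections.* Let $f$ be holomorphic with $\|f\|_\rho\le C$. Its Chebyshev truncation $f_J$ of degree $\lfloor J/2\rfloor$ satisfies $\|f-f_J\|\le C\rho^{-J/2}\le CN^{-1/2}$ [18, Theorem 8.2].

Write $s=(1-\cos\vartheta)/2$. Every $\vartheta\in[0,\pi]$ is within $\pi/(2J)$ of a node, so Bernstein's inequality for trigonometric polynomials gives $\|f_J\|\le\max_j|f_J(s_j)|+(\pi/4)\|f_J\|$. Therefore
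$$
\|f\|\le C\big(\max_j|f(s_j)|+N^{-1/2}\big). \tag{15}
$$
This applies to differences of ramp curves, which are uniformly bounded on $\mathcal E_\rho$ over $\mathcal M$.

*Step 5: the estimators.* Let the true model $M_1$ lie in the neighbourhood that defines the local risk. Then $\delta(M,M_1)^2\le Cr$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the minimum distance criterion at $M_1$ has expectation at most $CN^{-1/2}+\epsilon$. The curves of $\hat M$ and $M_1$ differ at the inspections by at most twice this criterion. By (15), $E\,\delta(M_1,\hat M)\le Cr$. The first bound now follows from (11) and Jensen's inequality.

For $\hat M_{EP}$, we may assume that $r$ is small. The failure rates of $M_1$ are then bounded below. Since $s_j-s_{j-1}\ge J^{-2}$, its cell probabilities satisfy $p_{ij}\ge cJ^{-2}$.

On $(0,1]$ we have $c\le\ddot B(p)\le C/p$. Comparison with the squared and Kullback–Leibler divergences shows that each term of the EPD lies between $c(q-p)^2/2$ and $C(q-p)^2/p$. Writing $\hat p$ for the fitted probabilities, minimality gives $|q-\hat p|_2\le CJ|q-p|_2$. Hence
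$$
E|\hat p-p|_1\le CJ^{3/2}E|q-p|_2\le CJ^{3/2}r .
$$
Now apply (15), (11) and Jensen's inequality as before. ∎

### B.6 Proof of Result 6

For (a), take $H(s)=-sI$ and $n=1$.

For (b), the operator (9) has more columns than rows. Apply Lemma 6 on a slightly larger ellipse. It gives a real $H$, bounded on $\mathcal E_\rho$, with $H(0)=0$ and with every $\eta_i=0$ for $\mathbf a=0$. Here $H\not\equiv0$, since otherwise (7) would force $u\equiv0$. Take $n=2$.

In both cases put $M_\zeta=(\varphi,Q+\zeta H)$ with $\zeta=c_1r^{1/n}$. For small $c_1>0$, this is a model in the neighbourhood that defines the local risk.

Under each of the $k$ ramps, the survival curve of $M_\zeta$ differs from that of $M$ by $O(\zeta^n)$ uniformly on $\mathcal E_\rho$. The same therefore holds for the failure densities on $[0,1]$. Since $M$ is positive, its failure densities and final survival probabilities are bounded below. The likelihood ratio of one unit thus lies within $Cc_1^nr$ of $1$.

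The usual two-point argument for contamination [19] now applies.

- If $\epsilon\le N^{-1/2}$, take $F_i^*=F_i$ under both models. The $\chi^2$ divergence per unit is at most $4C^2c_1^{2n}/N$. For small $c_1$, the two samples are within total variation distance $1/2$.
- If $\epsilon>N^{-1/2}$, the likelihood ratio is at least $1-\epsilon$ for small $c_1$. The uncontaminated law under $M_\zeta$ is then an $\epsilon$-contamination of the law under $M$.

Lemma 4 gives $d_T(M_\zeta,M)\ge c\zeta$. Le Cam's inequality yields local risk at least $cr^{1/n}$, which proves (a) and (b).

For the last assertion, split the states into two layers of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Take a regular model with polynomial rates and no transitions from the second layer to the first. Let all transitions from the first layer to the second, and all failure rates, be positive. Such a model is obtained by slightly perturbing a mixture of $m$ distinct exponentials. By Result 3(a), it can be chosen with no fixed root.

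Restrict $H$ in (9) to the block from the first layer to the second, which has $\lfloor m^2/4\rfloor>k$ entries. Lemma 6 again gives $H\not\equiv0$ with $H(0)=0$ and every $\eta_i=0$.

For a block triangular $Q$, the solution of (1) is affine in this block. So for small $\zeta\ne0$, the model $M_\zeta$ agrees exactly with $M$ on the $k$ ramps. It is not equivalent to $M$, by Lemma 4. By Result 2(a), it must differ from $M$ on some other ramp. ∎
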